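# Sharp convergence rates of stochastic gradient descent with averaged preconditioning for convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many stochastic methods precondition the gradient by a moving average of curvature estimates. We determine the worst-case error of this scheme on smooth convex problems of unrestricted dimension. The gradient noise is unbiased with bounded variance, the initial distance to a minimiser is bounded, and the estimates are arbitrary operators with spectrum in $[1,\kappa]$, $\kappa>1$. Let $\beta$ be the averaging rate, $T$ the number of iterations and $s=2\sqrt\kappa/(1+\kappa)$. With the best deterministic step sizes, the error on unconstrained problems is of order $T^{-1/2}$ until $T=\beta^{-1}$, stays at $\sqrt\beta$ until $T=\beta^{-3/2}$, and is of order $(\beta^{1-s}T^{-s})^{1/(2+s)}$ afterwards. With projection onto a possibly unbounded convex set, it never falls below the level $\sqrt\beta$. Upper and lower bounds agree up to constants independent of $T$ and $\beta$, and the lower bounds hold even for preconditioners fixed before any noise is drawn. Consequently, non-increasing averaging rates admit the rate $T^{-1/2}$ if and only if $\beta_t=O(1/t)$.

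## 1 Introduction

A common way to bring curvature into a stochastic method for the problem
$$\min_{x\in Q}f(x)$$
is to average cheap estimates $H_t$ and use the average as a metric. Without constraints, the update reads
$$P_t=(1-\beta_t)P_{t-1}+\beta_tH_t,\qquad x_{t+1}=x_t-\alpha_tP_t^{-1}g_t .$$
Pasechnyuk, Gasnikov and Takáč [1] call this Stochastic Gradient Descent (SGD) with Linear Averaged Preconditioning (LAP). Averages of this kind appear in methods based on Hutchinson's estimator [2], in stochastic Newton methods [3] and, up to a square root, in Adam [4]. The aim of [1] is a theory that allows arbitrary, possibly biased, estimates $H_t$.

If the spectrum of $P_t$ lies in a fixed positive interval and $P_t$ does not depend on the current noise, the usual SGD rates survive for strongly convex functions [5] and for stationary points of non-convex functions [6]. The convex case is different. The proof of the optimal rate $T^{-1/2}$ [7] telescopes distances to the solution, and distances in different metrics do not telescope. The usual remedies are monotone metrics [8] or metrics of summable variation [9]. The closest rate we know of without these is $T^{-1/3+\varepsilon}$, for a stochastic quasi-Newton method with iterative regularisation [10]. Theorem 2 of [1] states the rate $T^{-1/2}$ for averaging rates tending quickly to one, and leaves better conditions on $\beta_t$ for future work.

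On the negative side, Adam can fail on convex problems [11]. That failure comes from correlation between the preconditioner and the current gradient, which later methods remove [12, 13]. There is no such correlation in SGD with LAP. Nor is there an information-theoretic obstacle: regularised Newton methods attain optimal rates with biased Hessians [14, 15].

This paper finds the exact worst-case behaviour of SGD with LAP on smooth convex problems. We show that a moving metric can turn unbiased noise into a systematic drift. We compute the resulting error under the best deterministic step sizes, and under small constant step sizes. The right condition for non-increasing averaging rates turns out to be $\beta_t=O(1/t)$. In particular, Theorem 2 of [1] does not hold as stated.

## 2 Theory

Fix $\kappa>1$ and put
$$s=\frac{2\sqrt\kappa}{1+\kappa}\in(0,1).$$
By Kantorovich's inequality, $s$ is the smallest cosine of the angle between $g$ and $P^{-1}g$ when $I\preceq P\preceq\kappa I$. Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$, and $\asymp$ denotes equality up to such constants.

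> **Algorithm 1** (SGD with LAP [1]).
>
> **Require:** $x_0\in Q$, $P_{-1}$, deterministic averaging rates $\beta_t\in[0,1]$, deterministic step sizes $\alpha_t\ge0$ with $\tau:=\sum_{t<T}\alpha_t>0$.
>
> **For** $t=0,\dots,T-1$:
> 1. receive $H_t$ and set $P_t=(1-\beta_t)P_{t-1}+\beta_tH_t$;
> 2. receive $g_t$ and set $x_{t+1}=\arg\min_{x\in Q}\{\alpha_t\langle g_t,x\rangle+\frac12\|x-x_t\|_{P_t}^2\}$.
>
> **Ensure:** $x_{t+1}$ with probability $\alpha_t/\tau$.

Here $\|x\|_P^2=\langle Px,x\rangle$. An *instance* is a problem together with oracles such that:

- **(A1)** $Q$ is a closed convex subset of a Hilbert space $E$. The function $f:E\to\mathbb R$ is convex with 1-Lipschitz gradient and has a minimiser $x^*$ over $Q$ with $\|x_0-x^*\|\le1$.
- **(A2)** $P_{-1}$ and all $H_t$ are self-adjoint with spectrum in $[1,\kappa]$.
- **(A3)** $g_t=\nabla f(x_t)+\xi_t$ with $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le1$. The $\sigma$-field $\mathcal F_t$ contains everything observed before $g_t$, including $H_t$.

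The three unit constants are a normalisation. By rescaling, other values affect only the constants in Theorem 1. The *error* is the expected value of $f-f(x^*)$ at the output. For given $(\alpha_t)$ and $(\beta_t)$, let $\mathcal E_{\rm c}$ be its supremum over all instances, and $\mathcal E_{\rm u}$ its supremum over instances with $Q=E$.

**Theorem 1 (Error of SGD with LAP, optimal step sizes).** *Let $T\ge1$ and $\beta_t\equiv\beta\in(0,1]$. Then*
$$\inf_{(\alpha_t)}\mathcal E_{\rm c}\asymp T^{-1/2}+\beta^{1/2},\tag{1}$$
$$\inf_{(\alpha_t)}\mathcal E_{\rm u}\asymp\begin{cases}T^{-1/2},&T\le\beta^{-1},\\[2pt] \beta^{1/2},&\beta^{-1}\le T\le\beta^{-3/2},\\[2pt] \big(\beta^{1-s}T^{-s}\big)^{1/(2+s)},&T\ge\beta^{-3/2}.\end{cases}\tag{2}$$
*The same holds if the output is the last iterate. The lower bounds remain valid for any averaging rates $\beta_t\ge\beta$. They are attained with deterministic $H_t$, which in (1) are diagonal matrices.*

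Thus, with constraints, iterations beyond the memory length $1/\beta$ do not improve the worst case. Without constraints and for fixed $\beta$, the exact exponent of convergence is
$$\frac{s}{2+s}=\frac{\sqrt\kappa}{1+\sqrt\kappa+\kappa}.$$
It is below $1/3$ for every $\kappa>1$, whereas $\kappa=1$ is plain SGD with exponent $1/2$.

**Corollary 1 (Admissible averaging rates).** *Let $(\beta_t)_{t\ge0}$ be non-increasing. For either class of instances, there are step sizes, depending on $T$, with worst-case error $O(T^{-1/2})$ if and only if $\beta_t=O(1/t)$.*

The next theorem describes what happens when the step size is not tuned to $\beta$.

**Theorem 2 (Error of SGD with LAP, constant step size).** *Let $\beta_t\equiv\beta\in(0,1]$ and $\alpha_t\equiv\alpha$, where $1/T\le\alpha\le\bar\alpha:=s^2/(16\log(eT))$. Then*
$$\mathcal E\asymp\frac{N^{1-s}}{\alpha T}+\alpha N,\qquad N=\begin{cases}1+\beta T&\text{for }\mathcal E=\mathcal E_{\rm c},\\ 1+\min\{\alpha,\beta\}\,T&\text{for }\mathcal E=\mathcal E_{\rm u}.\end{cases}$$

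The number $N$ counts how often the metric is effectively renewed, and $N\asymp1$ gives the classical bound. For fixed $\beta$ and the customary step $\alpha=T^{-1/2}$, the unconstrained error does not tend to zero, and the constrained error grows like $\sqrt T$.

The two terms come from different effects. In the first, the metric diverts part of the descent of nearly converged coordinates into pushing the other coordinates uphill. In the second, noise presses the iterate against a wall, and a slowly turning metric deflects the reaction in a fixed direction, much as in a Brownian ratchet [16].

The oracles in our lower bounds depend on $t$, while those of [1] depend only on the point. For positive step sizes this makes no difference. Append $T$ coordinates that are ignored by $f$ and $Q$, with $P_t=I$ on them, and put noise $\pm1$ in the $t$-th of them at step $t$. The point $x_t$ then reveals $t$, and the variance at most doubles.

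## 3 Practical examples

### 3.1 A planar problem

The drift is visible in two dimensions, with a Lipschitz Hessian. Take $\beta_t\equiv1$, a constant step $\alpha\le1$ and $b=\sqrt\alpha/12$. For $x=(u,v)\in\mathbb R^2$ let
$$f(x)=b\sqrt{1+u^2}+\frac{v^2}2,\qquad H(x)^{-1}=\begin{pmatrix}1&-\frac12\operatorname{sgn}v\\-\frac12\operatorname{sgn}v&1\end{pmatrix}.$$
Let $x_0=(1,0)$ and $g_t=\nabla f(x_t)+(0,\zeta_t)$, where the $\zeta_t$ are independent uniform signs.

Since $|\partial_uf|\le b$, the coordinate $v_t$ is within $b/2$ of $-\alpha\sum_{j<t}(1-\alpha)^{t-1-j}\zeta_j$. For $t\ge1/\alpha$ this sum has variance at least $\alpha(1-e^{-2})/2$, so inequality (3) below gives $\mathbb E|v_t|\ge4b$. Moreover,
$$\mathbb E[u_{t+1}-u_t]\ge\alpha\big(\tfrac12\mathbb E|v_t|-b\big).$$
This drift is always at least $-\alpha b$, and is at least $\alpha b$ once $t\ge1/\alpha$. Hence
$$\mathbb E[f(x_t)-f(x^*)]\ge b\,\mathbb E[u_t-1]\ge\frac{\alpha^2}{144}\big(t-2\lceil1/\alpha\rceil\big).$$
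For $\alpha=\gamma/\sqrt T$, the average of the right-hand side over $t<T$ tends to $\gamma^2/288$.

In this family the Hessian is 1-Lipschitz and positive definite, $\|H-\nabla^2f\|\le2$, $H\succeq\frac23I$, and $g_t$ is bounded uniformly in $T$. Theorem 2 of [1] therefore applies. It allows $\beta_t\equiv1$, prescribes a step $\gamma/\sqrt T$ for large $T$, and asserts an error $O(T^{-1/2})$, which is a contradiction. Its proof estimates the change of the metric by $\beta_t(H_t-P_t)$, whereas the change is $\beta_{t+1}(H_{t+1}-P_t)$.

### 3.2 Adam with and without decorrelation

Equip $\mathbb R^d$ with the inner product $\frac1d\sum_ix_iy_i$. Projected Adam, without the additive stabilising constant, is step 2 of Algorithm 1 with $g_t$ replaced by $(1-\beta')\sum_{i\le t}(\beta')^{t-i}g_i$ and with
$$P_t^2=(1-\beta_t)P_{t-1}^2+\beta_t\operatorname{diag}(g_t)^2,\qquad\beta_0=1.$$
Bias correction only changes $\alpha_t$ and increases $\beta_t$. The *delayed* variant uses $g_{t-1}$ in the last formula, with $g_{-1}$ an extra sample at $x_0$. Delaying is the basic device of [12, 13] for removing the correlation exploited in [11]. Under constraints it is not enough.

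**Proposition 1 (Error floor of projected Adam).** *Take either variant, any $T$, any deterministic step sizes, any momentum $\beta'\in[0,1)$ and any rates $\beta_t\ge\beta>0$. There are a dimension $d$, a problem satisfying (A1) on a possibly unbounded polyhedron, and unbiased stochastic gradients with entries in $[-4,4]$, for which the error is at least $c(1-\beta')\sqrt\beta$. Here $c$ is an absolute constant.*

## 4 Discussion

The results settle the question on averaging rates raised in [1], for arbitrary Hessian approximations with bounded spectrum. They add to earlier analyses in three respects:

1. The lower bounds cover every deterministic step-size sequence, including warm-up and restarts of the step size.
2. They need no correlation between the metric and the noise, in contrast to [11].
3. The upper bounds need no monotonicity or summable variation of the metric, and no bound on the iterates.

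The hard instances depend on $T$ and on the step sizes, and their level sets are unbounded. Their dimension grows with $T$, and one of them is infinite-dimensional. The constants degenerate as $\kappa\downarrow1$. We make no claim for compact domains, data-dependent step sizes, or estimates $H_t$ with further structure such as unbiasedness. These are natural directions for future work.

## A Proofs

We place $x^*$ at the origin and write
$$F=f-f(0),\qquad m=\lceil1/\beta\rceil,\qquad\tau_t=\sum_{i<t}\alpha_i,\qquad S_t=\sum_{i<t}\alpha_i^2 .$$
Put $a=\frac{\kappa+1}{2\kappa}\in(\frac12,1)$ and $\eta=\frac{\kappa-1}{\kappa+1}$. Then $s^2+\eta^2=1$ and $a(1+\eta)=1$. The condition $I\preceq P\preceq\kappa I$ is equivalent to $P^{-1}=a(I-B)$ with $B$ self-adjoint and $\|B\|\le\eta$.

The $\zeta_t$ are independent uniform signs. A linear combination $M$ of them with variance $\nu^2$ satisfies $\mathbb EM^4\le3\nu^4$. The Hölder and Paley–Zygmund inequalities then give
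$$\mathbb E|M|=2\,\mathbb EM_+\ge\nu/\sqrt3,\qquad\mathbb P(M\ge\nu/2)\ge3/32.\tag{3}$$

### Lemmas for the upper bounds

**Lemma 1 (Short stretches).** *Let $\alpha_t\le1/2$ for $i\le t<j$, and let $y\in Q$ be $\mathcal F_i$-measurable. There are deterministic weights $w_t\in[\exp(-\kappa\sum_{i\le l<j}\beta_l),1]$ such that*
$$\sum_{t=i}^{j-1}w_t\alpha_t\mathbb E[F(x_{t+1})-F(y)]+\frac{w_{j-1}}2\mathbb E\|x_j-y\|^2\le\frac\kappa2\mathbb E\|x_i-y\|^2+\sum_{t=i}^{j-1}\alpha_t^2\,\mathbb E\|\xi_t\|^2 .$$

*Proof.* We follow [7]. Let $\Delta=x_{t+1}-x_t$. Optimality of $x_{t+1}$ gives
$$2\alpha_t\langle g_t,x_{t+1}-y\rangle\le\|x_t-y\|_{P_t}^2-\|x_{t+1}-y\|_{P_t}^2-\|\Delta\|_{P_t}^2 .$$
Smoothness and convexity give $F(x_{t+1})-F(y)\le\langle\nabla f(x_t),x_{t+1}-y\rangle+\frac12\|\Delta\|^2$. Since $-\alpha_t\langle\xi_t,\Delta\rangle-\frac14\|\Delta\|^2\le\alpha_t^2\|\xi_t\|^2$,
$$\alpha_t[F(x_{t+1})-F(y)]\le\tfrac12\|x_t-y\|_{P_t}^2-\tfrac12\|x_{t+1}-y\|_{P_t}^2-\alpha_t\langle\xi_t,x_t-y\rangle+\alpha_t^2\|\xi_t\|^2.\tag{4}$$
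We have $P_t\preceq(1+\kappa\beta_t)P_{t-1}$. Multiply (4) by $w_t=\prod_{i<l\le t}(1+\kappa\beta_l)^{-1}$, take expectations and sum. ∎

The next lemma uses the classical potential for gradient descent (see [17]) in a fixed norm,
$$V_\theta(x)=a\theta F(x)+\tfrac12\|x\|^2 .$$
We denote the noise-free step by $G_P(z)=\arg\min_{x\in Q}\{\alpha\langle\nabla f(z),x\rangle+\frac12\|x-z\|_P^2\}$.

**Lemma 2 (Growth of the potential).** *Let $I\preceq P\preceq\kappa I$, $0<\alpha\le s^2/16$, $\theta>0$, $0<\varepsilon\le s/2$ and $\gamma=8\alpha/s+\varepsilon$. For $y,z\in Q$ and $y^+=G_P(z)$,*
$$\Big(1-(1-s+\gamma)\frac\alpha\theta\Big)V_{\theta+\alpha}(y^+)\le V_\theta(y)+\frac{\theta}{s\varepsilon\alpha}\|z-y\|^2 .$$
*If $z=y$, this holds with $\varepsilon=0$ and without the last term.*

*Proof.* The vector $\hat g=P(z-y^+)/\alpha-\nabla f(z)+\nabla f(y^+)$ is a subgradient at $y^+$ of $F$ restricted to $Q$. We have $y^+-z=-\alpha P^{-1}\hat g+e$, where $\|e\|\le\alpha\|y^+-z\|\le2\alpha^2\|\hat g\|$. Put $p=a\theta\hat g$ and $w=p+y^+$. Then
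$$\tfrac\theta\alpha\langle w,y^+-z\rangle\le-\langle w,p\rangle+(\eta+4\alpha)\|w\|\|p\| .$$

Let $\sigma=s-\gamma\ge0$. The quadratic form $\frac{1-\sigma}2X^2+\frac{1+\sigma}2Y^2-\eta XY$ has trace 1 and determinant $(s^2-\sigma^2)/4\ge s\gamma/4$. So its least eigenvalue is at least $s\gamma/4=2\alpha+s\varepsilon/4$. Therefore
$$\begin{aligned}\tfrac\theta\alpha\langle w,y^+-z\rangle&\le-\langle w,p\rangle+\tfrac{1-\sigma}2\|w\|^2+\tfrac{1+\sigma}2\|p\|^2-\tfrac{s\varepsilon}4\|w\|^2\\&=-\sigma\langle p,y^+\rangle+\tfrac{1-\sigma}2\|y^+\|^2-\tfrac{s\varepsilon}4\|w\|^2\\&\le(1-\sigma)V_\theta(y^+)-a\theta F(y^+)-\tfrac{s\varepsilon}4\|w\|^2,\end{aligned}$$
where the last line uses $\langle\hat g,y^+\rangle\ge F(y^+)$.

Since $w$ is a subgradient of $V_\theta$ on $Q$ at $y^+$,
$$V_{\theta+\alpha}(y^+)\le V_\theta(y)+a\alpha F(y^+)+\langle w,y^+-z\rangle+\langle w,z-y\rangle .$$
Insert the previous bound, apply Young's inequality to the last term, and use $V_\theta\le V_{\theta+\alpha}$ on $Q$. ∎

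We iterate Lemma 2 with the following estimate. Suppose $\theta_{l+1}=\theta_l+\alpha$, $\theta_j\ge2\alpha$, $\gamma_l\in[0,s]$ and $\sum_l\gamma_l\alpha/\theta_l\le1$. Since $-\log(1-z)\le z+z^2$ on $[0,\frac12]$,
$$\prod_{l=j}^{t-1}\Big(1-(1-s+\gamma_l)\frac{\alpha}{\theta_l}\Big)^{-1}\le C\,(\theta_t/\theta_j)^{1-s}.\tag{5}$$

**Lemma 3 (Small steps without constraints).** *Let $Q=E$, $\Theta\ge1$, and $\alpha_t=\alpha\in(0,\bar\alpha]$ for $i\le t<T$. Put $\theta_t=\Theta+\alpha(t-i)$. For any averaging rates and $i\le t\le T$,*
$$\mathbb EF(x_t)\le C\,\Theta^{s-1}\theta_t^{-s}\,\mathbb EV_\Theta(x_i)+C\alpha\theta_t .$$

*Proof.* Here $x_{t+1}=G_{P_t}(x_t)-\alpha P_t^{-1}\xi_t$. The gradient of $V_{\theta_{t+1}}$ is $(\theta_t+2)$-Lipschitz, so the noise adds at most $2\theta_t\alpha^2$ to its expectation. Apply Lemma 2 with $z=y=x_t$. Estimate (5) applies because $\alpha\le\bar\alpha$, and gives
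$$\mathbb EV_{\theta_t}(x_t)\le C(\theta_t/\Theta)^{1-s}\,\mathbb EV_\Theta(x_i)+C\alpha\theta_t^2 .$$
Divide by $a\theta_t$. ∎

### Lemmas for the lower bounds

In this part, the averaging rates are arbitrary subject to $\beta_t\ge\beta$. For $b>0$ let
$$\phi_b(z)=\int_0^z\min\{b,r_+\}\,dr .$$
This function is convex with 1-Lipschitz derivative, $0\le\phi_b'\le b$, and $\phi_b(z)\ge b(z-b)_+$.

**Lemma 4 (Slow metrics are averages).** *Let $B_t$ be self-adjoint with $\|B_t\|+\kappa^2m\|B_{t+1}-B_t\|\le\eta$ for all $t$. Then $P_t=(a(I-B_t))^{-1}$ is produced by estimates $H_t$ satisfying (A2).*

*Proof.* Put $H_0=P_{-1}=P_0$ and $H_{t+1}=P_t+(P_{t+1}-P_t)/\beta_{t+1}$. With $d=a(\eta-\|B_t\|)$, the spectrum of $P_t$ lies in $[1+d,\kappa-d]$. Also $\|H_{t+1}-P_t\|\le m\kappa^2a\|B_{t+1}-B_t\|\le d$. ∎

**Lemma 5 (Random walk).** *For each $n\le T$ there is an unconstrained instance with $\mathbb EF(x_t)\ge c(1+S_n)/(1+\tau)$ for all $n\le t\le T$.*

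*Proof.* Take $E=\mathbb R$, $P_t=1$, $f=\phi_b$ and $x_0=1$. Let $\xi_t=-\zeta_t$ for $t<n$, and $\xi_t=0$ afterwards. For $t\ge n$ we have $x_t\ge1+M-b\tau$, where $M=\sum_{i<n}\alpha_i\zeta_i$. By (3), $\mathbb E(1+M)_+\ge\rho:=\max\{1,\sqrt{S_n}/4\}$. Hence $\mathbb EF(x_t)\ge b(\rho-b(1+\tau))$. Choose $b=\rho/(2+2\tau)\le1$. ∎

**Lemma 6 (Ratchet).** *Let $I_1,\dots,I_K$, $K\ge2$, be consecutive intervals partitioning $\{0,\dots,n-1\}$, each with at least $m$ elements. Put $\nu_k^2=\sum_{t\in I_k}\alpha_t^2$. There is an instance with deterministic diagonal $H_t$ such that*
$$\mathbb EF(x_t)\ge c\,\frac{(\nu_1+\dots+\nu_{K-1})^2}{1+\tau}\qquad(n\le t\le T).$$
*If $\sum_{t\in I_k}\alpha_t\ge1$ for every $k$, the instance can be taken unconstrained.*

*Proof.* Let $E=L^2(\{\pm1\}^{K-1})$ with the uniform measure, and let $\chi_1,\dots,\chi_{K-1}$ be the coordinate functions. Write $u=\langle x,\mathbf 1\rangle$ and $v_k=\langle x,\chi_k\rangle$. Put $\epsilon=\eta/(12\kappa^2)$ and
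$$h_k(t)=\epsilon\big(1-\operatorname{dist}(t,I_k\cup I_{k+1})/m\big)_+ .$$
At each time at most four of the $h_k$ are non-zero, and each changes by at most $\epsilon/m$ per step. By Lemma 4, we may take $P_t^{-1}$ to be multiplication by $a(1+\sum_kh_k(t)\chi_k)$. Note that
$$\langle\mathbf 1,P_t^{-1}\mathbf 1\rangle=a,\qquad\langle\mathbf 1,P_t^{-1}\chi_k\rangle=ah_k(t),\qquad\langle\chi_j,P_t^{-1}\chi_k\rangle=a\delta_{jk}.$$

Let $d_k=b\sum_{t<T}\alpha_th_k(t)$, so that $\sum_kd_k\le4\epsilon b\tau$. We consider two problems:

- *constrained:* $f=\phi_b(u)$ on $Q=\{v_k\ge-d_k\text{ for all }k\}$;
- *unconstrained:* $f=\phi_b(u)+\frac12\sum_k(-v_k-d_k)_+^2$.

In both, start from the minimiser $x_0=0$. Let $\xi_t=\zeta_t\chi_k$ for $t\in I_k$ with $k<K$, and $\xi_t=0$ otherwise. The iteration gives
$$\begin{aligned}v_{k,t+1}-v_{k,t}&=-a\alpha_t\big(\phi_b'(u_t)h_k(t)+\zeta_t1_{t\in I_k}\big)+\ell_{k,t},\\ \mathbb E[u_{t+1}-u_t]&=-a\alpha_t\mathbb E\phi_b'(u_t)+\sum_kh_k(t)\,\mathbb E\ell_{k,t},\end{aligned}$$
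with $\ell_{k,t}\ge0$. In the first problem, $\ell_{k,t}/a$ is the Lagrange multiplier of the $k$-th constraint. In the second, $\ell_{k,t}=a\alpha_t(-v_{k,t}-d_k)_+$.

By the choice of $d_k$, we have $\ell_{k,t}=0$ before $I_k$. Put $\ell_k=\sum_{t\in I_k\cup I_{k+1}}\ell_{k,t}$ and $M_k=a\sum_{t\in I_k}\alpha_t\zeta_t$. Then $v_{k,t}\le\ell_k-M_k$ for $t\in I_{k+1}$.

In the constrained problem this forces $\ell_k\ge M_k-d_k$. In the unconstrained one, summing $\ell_{k,t}$ over $I_{k+1}$ gives $\ell_k\ge a(M_k-\ell_k-d_k)_+$. In both cases $\ell_k\ge\frac13(M_k-d_k)_+$.

Let $U=\nu_1+\dots+\nu_{K-1}\le\tau$. By (3), for $t\ge n$,
$$\mathbb Eu_t\ge\epsilon\sum_k\mathbb E\ell_k-b\tau\ge cU-2b\tau .$$
Thus $\mathbb EF(x_t)\ge b(cU-2b(1+\tau))$. Choose $b=cU/(4+4\tau)\le1$. ∎

**Lemma 7 (Cascade).** *There is $c_1\in(0,1)$, depending only on $\kappa$, with the following property. Let $0\le n\le n'\le T$ and $\Theta\ge1+\tau_n$. For $t\ge n$ put $q_t=1+(\tau_{\min\{t,n'\}}-\tau_n)/\Theta$, and suppose that*
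$$q_{t+m}-q_t\le c_1\sqrt{q_t}\qquad(t\ge n).\tag{6}$$
*Then there is an unconstrained instance with deterministic $H_t$ such that*
$$\mathbb EF(x_t)\ge c\,(1+S_n)\,\Theta^{-1}q_t^{-s}\qquad(n\le t\le n').$$
*If $n=0$ and constraints are allowed, $\Theta\ge1$ may be replaced by $\Theta\ge\max_t\alpha_t$.*

*Proof.* **The problem.** Let $E=L^2([1,\infty),\mu)$ with $d\mu=y^{-5-4s}(1+1/y)\,dy$, and let
$$f(x)=\int\phi_b(x(y))\,d\mu(y).$$
This function is convex and minimised at $0$, and its gradient $\phi_b'\circ x$ is 1-Lipschitz. The function $\psi(y)=y^{4s}$ belongs to $E$ because $s<1$. Put $x_0=\psi/\|\psi\|$.

**The metric.** For $v\ge1$ let $\mathbf 1_v$ be the indicator of $[v,\infty)$, and let $e_v(y)=(1-s)(y/v)^{4s}\mathbf 1_v(y)$. Integration gives
$$\frac{\|e_v\|^2}{\|\mathbf 1_v\|^2}=\eta^2\,\frac{v+\frac{4-4s}{5-4s}}{v+\frac{4+4s}{5+4s}} .$$
Hence, for some $c_0\in(0,1)$ depending only on $\kappa$,
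$$\lambda_v:=(1+c_0/v)\,\|e_v\|/\|\mathbf 1_v\|\le\eta-c_0/v .$$

Let $\Pi_v$ be the orthogonal projector onto the line through $\mathbf 1_v/\|\mathbf 1_v\|+e_v/\|e_v\|$. Define $W_vx=\lambda_v(2\Pi_vx-\mathbf 1_vx)$. This is a multiple of a reflection of $L^2([v,\infty),\mu)$, extended by zero. It satisfies
$$\|W_v\|=\lambda_v,\qquad W_v\mathbf 1=(1+c_0/v)e_v,\qquad W_vg\ge-\eta g\quad\text{for }g\ge0 .$$

Put $\epsilon=c_0/(14\kappa^2)$, $c_1=\epsilon^2$ and $r_t=q_t^{1/4}$. Condition (6) implies $r_{t+m}-r_t\le\epsilon^2/r_t$. Define
$$B_t=\frac1{m\epsilon}\sum_{j=0}^{m-1}\int_{r_{t+j}}^{r_{t+j}+\epsilon}W_v\,dv\quad(t\ge n),\qquad B_t=B_n\quad(t<n).$$
For $t\ge n$, only $v\in[r_t,2r_t]$ contribute, so $\|B_t\|\le\eta-c_0/(2r_t)$. Also
$$m\|B_{t+1}-B_t\|\le2(r_{t+m}-r_t)/\epsilon\le2\epsilon/r_t .$$
By Lemma 4 we may take $P_t^{-1}=a(I-B_t)$. Note that $P_t^{-1}g\le g$ pointwise for $g\ge0$.

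**Steps before $n$.** Let $\xi_t=-\zeta_tP_tx_0/\kappa$ for $t<n$, and $\xi_t=0$ afterwards. Pointwise,
$$x_n\ge\Big(1+\kappa^{-1}\sum_{t<n}\alpha_t\zeta_t\Big)x_0-b\tau_n .$$
Define $b$ by $18b\Theta\|\psi\|=1+\sqrt{S_n}/(2\kappa)$. By (3), with probability at least $3/32$ we have $x_n\ge17b\Theta\psi$. We work on this event.

**Steps after $n$.** We prove by induction on $t\in[n,n']$ that
$$x_t(y)\ge b\Theta+ab\Theta r_t^4\big((y/r_t)^{4s}-1\big)\qquad(y\ge r_t).\tag{7}$$
Suppose (7) holds at all times $n\le i<t$. Since $\Theta\ge1$, the gradient $\nabla f(x_i)$ equals $b$ on $[r_i,\infty)$, and $B_i$ acts only on this set. So, on $[r_t,\infty)$,
$$x_t=x_n-ab(\tau_t-\tau_n)+ab\int\omega(v)\,W_v\mathbf 1\,dv,\tag{8}$$
where
$$\omega(v)=\frac1{m\epsilon}\sum_{i=n}^{t-1}\sum_{j=0}^{m-1}\alpha_i\,1\{v-\epsilon\le r_{i+j}\le v\}.$$

Fix $2\le v\le r_t$, and put $d=2\epsilon^2/v$ and $J=[v-\epsilon+d,\,v-d]$. If $[r_i,r_{i+1}]$ meets $J$, then $r_i\ge v/2$. Hence $r_{i+m}-r_i\le d$, and so $v-\epsilon\le r_i\le r_{i+m}\le v$. These intervals with $n\le i<t$ cover $J$, and $\alpha_i=\Theta(r_{i+1}^4-r_i^4)$. Therefore
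$$\omega(v)\ge\frac{4\Theta}\epsilon(v-\epsilon)^3(\epsilon-2d)\ge4\Theta v^3(1-7\epsilon/v)\ge\frac{4\Theta v^3}{1+c_0/v}.$$

Since $W_v\mathbf 1\ge0$ for all $v$, the integral in (8) at a point $y\ge r_t$ is at least
$$\int_2^{\max\{2,r_t\}}4\Theta v^3(1-s)(y/v)^{4s}\,dv\ge\Theta y^{4s}\big(r_t^{4-4s}-16\big).$$
Together with $x_n\ge17b\Theta\psi$ and $\tau_t-\tau_n\le\Theta r_t^4$, this proves (7).

Integrating (7) over $y\ge2r_t$ gives $F(x_t)\ge cb^2\Theta r_t^{-4s}$. As $b\Theta\asymp\sqrt{1+S_n}$, the first claim follows.

**The constrained variant.** Take $Q=\{x\ge0\}$ and $f(x)=b\langle\mathbf 1,x\rangle$. Both $Q$ and $P_i$ split over the sets $[1,r_i)$ and $[r_i,\infty)$. On the second set, (7) shows that the unprojected step is at least $b\Theta-b\alpha_i\ge0$, so the projection leaves it unchanged. Thus (8) holds, and the rest of the proof is the same. ∎

### Proof of Theorem 1, upper bounds

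The first phase uses the halving schedule of [18]. Let $K\ge0$ be the largest integer with $n:=2^{K+1}-1\le\min\{1/\beta,T/2\}$, or $K=0$ if there is none. Put $\Theta=2^{K/2}$, so that $\Theta^2\asymp\min\{1/\beta,T\}$. For $k=0,\dots,K$, stage $k$ consists of $2^{K-k}$ steps of size $2^{-k-1}/\Theta$.

Lemma 1 with $y=0$ gives
$$\sum_{t<n}\alpha_t\mathbb EF(x_{t+1})+\mathbb E\|x_n\|^2\le C.\tag{9}$$
Let $\delta_k$ be the least value of $\mathbb EF(x_{t+1})$ over stage $k$. Then $\delta_0\le C/\Theta$.

Let $x_i$ attain $\delta_k$, and apply Lemma 1 with $y=x_i$ from time $i$ to the end of stage $k+1$. The terms from stage $k$ are non-negative, so
$$\delta_{k+1}\le\delta_k+C2^{-k}/\Theta .$$
The last stage is a single step. Hence $\mathbb EF(x_n)=\delta_K\le C/\Theta$.

Setting all later steps to zero gives error at most $C/\Theta$ for both outputs. This proves the upper bound in (1) and in the first two cases of (2).

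Now let $Q=E$ and $T\ge\max\{2,\beta^{-3/2}\}$. Then $\Theta\asymp\beta^{-1/2}$ and $\mathbb EV_\Theta(x_n)\le C$. Put $\Lambda=(T\Theta^{s-1})^{1/(2+s)}$, so that $c\Theta\le\Lambda\le\sqrt T$. Use the step $\alpha=c\Lambda/T\le\bar\alpha$ for the remaining $T-n\ge T/2$ iterations. Then $\tau\asymp\Lambda$.

By (9), Lemma 3 and $s<1$, both outputs have error at most
$$C\Theta^{s-1}\Lambda^{-s}+C\Lambda^2/T\asymp(\beta^{1-s}T^{-s})^{1/(2+s)}.\qquad∎$$

### Proof of Theorem 1, lower bounds

Fix the step sizes, and let $\mathcal E$ be the worst-case error in the class under consideration. For the random output, let $n'$ be the least index with $\tau_{n'}\ge\tau/2$. For the last iterate, let $n'=T$. In both cases the output index is at least $n'$ with probability at least $1/2$.

Lemma 5 and $S_{n'}\ge\tau^2/(4T)$ give
$$\mathcal E\ge c\,\frac{1+S_{n'}}{1+\tau}\ge\frac c{\sqrt T}.\tag{10}$$

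**Step 1: long total length is harmful.** Cut $\{0,\dots,n'-1\}$ greedily into shortest intervals that have at least $m$ elements and, in the unconstrained case, step sum at least 1. The last interval may be incomplete. Let interval $k$ have $m_k$ elements and step sum $\lambda_k$. Define $\nu_k\ge\lambda_k/\sqrt{m_k}$ as in Lemma 6, and let $U=\sum_k\nu_k$.

Lemma 6 accounts for all but at most two of the intervals, and each of those has $\nu_k\le\sqrt{S_{n'}}$. Together with (10), this gives
$$\mathcal E\ge c\,(1+U)^2/(1+\tau).\tag{11}$$
In the constrained case $m_k\le m$, so $U\ge\tau/(2\sqrt m)$, and (11) yields $\mathcal E\ge c/\sqrt m$. This proves (1).

From now on $Q=E$. If $m_k>m$, the steps of interval $k$ other than its last sum to less than 1. So every interval satisfies either $\nu_k\ge\lambda_k/(2\sqrt m)$ or $\lambda_k<2$. For the intervals of the second kind, Hölder's inequality gives
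$$\sum\lambda_k\le\Big(\sum\lambda_km_k^{-1/2}\Big)^{2/3}\Big(\sum\lambda_km_k\Big)^{1/3}\le U^{2/3}(2T)^{1/3}.$$
One of the two kinds has total step sum at least $\tau/4$. Hence, by (11),
$$\mathcal E\ge c\min\{\tau/m,\ \tau^2/T\}\qquad\text{if }\tau\ge1.\tag{12}$$

**Step 2: short total length is harmful.** Put $\theta_t=\sqrt m+\tau_t$. We claim that
$$\mathcal E\ge c\,m^{(s-1)/2}\,\theta_T^{-s}.\tag{13}$$
Choose $n\in\{0,\dots,n'\}$ maximising $(1+S_n)\theta_n^{s-1}$, and put $D=1+S_n$. Comparison with $n=0$ gives
$$D\,\theta_n^{s-1}\ge m^{(s-1)/2}.\tag{14}$$

For the random output, if $\tau_n\ge\tau/4$, then (13) follows from (10) and (14). In all remaining cases the output index lies in $[n,n']$ with probability at least $1/4$.

Put $\Theta=2c_1^{-2}(\theta_n+mD/\theta_n)$ and define $q_t$ as in Lemma 7. Let $n\le t\le n'$ and $t'=\min\{t+m,n'\}$. By the Cauchy–Schwarz inequality and maximality of $n$,
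$$(q_{t'}-q_t)^2\le\frac{mS_{t'}}{\Theta^2}\le\frac{mD\,\theta_{t'}}{\Theta^2\theta_n}\le\frac{mD}{\Theta\theta_n}\,q_{t'}\le\frac{c_1^2}2\,q_{t'} .$$
This forces $q_{t'}\le2q_t$, and (6) follows. Lemma 7 now gives
$$\mathcal E\ge cD\,\Theta^{s-1}(\Theta+\tau)^{-s}.$$
If $mD\le\theta_n^2$, then $\Theta\asymp\theta_n$, and (13) follows from (14). Otherwise $\Theta\le CD\sqrt m$ and $\Theta+\tau\le CD\theta_T$. The powers of $D$ then cancel, and (13) follows again.

**Step 3: conclusion.** If $\tau\le\sqrt m$, then (13) gives $\mathcal E\ge c/\sqrt m$. If $\tau>\sqrt m$ and the minimum in (12) is $\tau/m$, the same bound holds. Otherwise, take the geometric mean of (12) and (13) with weights $\frac s{2+s}$ and $\frac2{2+s}$. The length $\tau$ cancels, and we obtain $\mathcal E\ge c(m^{s-1}T^{-s})^{1/(2+s)}$. In all cases
$$\mathcal E\ge c\min\big\{\beta^{1/2},\,(\beta^{1-s}T^{-s})^{1/(2+s)}\big\}.\tag{15}$$
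Together with (10), this is the lower bound in (2). ∎

### Proof of Corollary 1

Suppose $\beta_t=O(1/t)$. Take $\alpha_t=0$ for $t<\lfloor T/2\rfloor$ and $\alpha_t=1/(2\sqrt T)$ afterwards. The averaging rates have bounded sum over the second half, so Lemma 1 gives error $O(T^{-1/2})$.

Conversely, apply (15) with $\beta=\beta_{T-1}$. If $\beta\ge1/T$, the second entry of the minimum is at least $T^{-1/(2+s)}$, which is of larger order than $T^{-1/2}$. So an error $O(T^{-1/2})$ forces $\beta_{T-1}=O(1/T)$. ∎

### Proof of Theorem 2

**Lower bounds.** Let $\bar m=m$ in the constrained case, and $\bar m=\max\{m,\lceil1/\alpha\rceil\}$ in the unconstrained case. Then $N\asymp1+T/\bar m$. If $T<4\bar m$, the first inequality in (10) suffices.

Otherwise, Lemma 7 with $n=0$, $n'=T$ and $\Theta=\alpha\bar m/c_1$ gives the term $N^{1-s}/(\alpha T)$. Lemma 6 with $\lfloor T/(2\bar m)\rfloor$ intervals of $\bar m$ steps gives the term $\alpha N$.

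**Upper bounds.** If $Q=E$ and $\alpha\le\beta$, sum Lemma 3 with $i=0$ and $\Theta=1$. It remains to prove the bound with $N=1+\beta T$ for arbitrary $Q$. Let $n=2m$. If $T\le n$, Lemma 1 suffices, so assume $T>n$.

In the spirit of perturbed iterate analysis [19], we compare $x_t$ with an auxiliary sequence. It takes noise-free steps in the same metrics and is gently pulled towards $x_t$:
$$y_0=x_0,\qquad z_t=y_t+\rho_t(x_t-y_t),\qquad y_{t+1}=G_{P_t}(z_t).$$
Here $\rho_t=0$ for $t<n$, and $\rho_t=\kappa\beta/(1+\kappa\beta)$ for $t\ge n$.

The projection and the map $z\mapsto z-\alpha P_t^{-1}\nabla f(z)$ are non-expansive in $\|\cdot\|_{P_t}$. By (A3), the quantity $D_t=\mathbb E\|x_t-y_t\|_{P_t}^2$ satisfies
$$D_{t+1}\le(1+\kappa\beta)\big((1-\rho_t)^2D_t+\alpha^2\big).$$
Therefore
$$\mathbb E\|x_t-y_t\|^2\le C\alpha^2/\beta,\qquad\mathbb E\|z_t-y_t\|^2\le C\alpha^2\beta.\tag{16}$$

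Up to time $n$, the sequence $y_t$ is a run of the algorithm without noise. By (4), $F(y_t)$ does not increase during this period, and Lemma 1 gives $\mathbb EV_{\alpha n}(y_n)\le C$.

For $t\ge n$, apply Lemma 2 with $\theta=\alpha t$ and $\varepsilon=st/(2T)$. By (16), its last term has expectation at most $C\alpha^2\beta T$. Estimate (5) applies and yields
$$\mathbb EV_{\alpha t}(y_t)\le C(t/n)^{1-s}+C\alpha^2\beta T\sum_{j=n}^{t-1}(t/j)^{1-s}\le C(t/n)^{1-s}+C\alpha^2\beta T\,t .$$
In particular, $\alpha n\,\mathbb EF(y_{kn})\le C(k^{-s}+\alpha^2T)$ for $k\ge1$.

Finally, cut the run into stretches of $n$ steps. On the stretch starting at $kn$, $k\ge1$, apply Lemma 1 with $y=y_{kn}$ and use (16). The sum of $\alpha\,\mathbb EF(x_{t+1})$ over this stretch is at most $C(k^{-s}+\alpha^2T)$. On the first stretch, $y=0$ gives $C(1+\alpha^2T)$.

There are at most $N$ stretches, so the total is at most $C(N^{1-s}+\alpha^2TN)$. Divide by $\alpha T$. ∎

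### Proof of Proposition 1

Take $\kappa=2$. We use the instance of Lemma 5 and the constrained instance of Lemma 6, built for the step sizes $\alpha_t/2$. Their metrics $P_t$ are deterministic and diagonal.

First, allow momentum while keeping these metrics. The averaged values of $\phi_b'$ still lie in $[0,b]$, and the averaged noise still has mean zero. The sums $M$ and $M_k$ remain linear combinations of the signs, and each coefficient is at least $1-\beta'$ times its former value.

The two proofs therefore hold with $\sqrt{S_n}$ and $\nu_k$ multiplied by $1-\beta'$. In Lemma 6, the bound on $v_{k,t}$ is needed only at the first time in $I_{k+1}$. As in (11), one of the two instances has error at least
$$c\,\frac{\big(1+(1-\beta')\tau/\sqrt m\big)^2}{1+\tau}\ge c(1-\beta')\sqrt\beta .$$

It remains to make Adam produce the metrics $2P_t$. Define the diagonal matrices
$$Z_0=4P_0^2,\qquad Z_t=4P_{t-1}^2+4(P_t^2-P_{t-1}^2)/\beta_t .$$
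With $\epsilon=1/144$ in Lemma 6, their entries lie in $[4,16]$. The entries of the stochastic gradients of both instances lie in $[-2,2]$.

Replace each coordinate by $J$ copies. Round every entry of $g_t$, independently and without bias, to plus or minus the square root of the corresponding entry of $Z_t$. For the delayed variant use $Z_{t+1}$ instead. Adam's metric is then exactly $2P_t$.

The rounding errors enter the recursion for $(u,v_1,v_2,\dots)$ only through inner products with bounded deterministic vectors, and these have variance $O(1/J)$. That recursion is Lipschitz and $T$ is fixed. Hence, as $J\to\infty$, the error converges to its value without rounding, and a large $J$ completes the proof. ∎
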